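# Exact almost complete rates of the Robbins–Monro algorithm under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Robbins–Monro algorithm with steps $a/n$ in $\mathbb R^d$. The regression function satisfies a sector condition. The errors are Lipschitz in the state, have polynomially bounded tails at the root, and are strongly mixing at a polynomial rate. We give a necessary and sufficient condition for a nonincreasing sequence to be an almost complete rate of convergence in every model of this class.

Mathematics Subject Classification: 62L20, 60F15, 60E15.
Key words: stochastic approximation, almost complete convergence, strong mixing, Fuk–Nagaev inequality.

## 1 Introduction

Stochastic approximation was introduced by Robbins and Monro [17] to locate the root $\theta$ of an equation

$$R(x)=0 \tag{1}$$

when $R$ is accessible only through observations $\widetilde R(x,\xi)$ such that

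$$R(x)=E\big(\widetilde R(x,\xi)\big). \tag{2}$$

They proved that their recursive estimator $X_n$ converges in mean square. Blum [3] proved almost sure convergence. Chung [7] showed that, with steps $a/n$, the order $n^{-1/2}$ is reached when $a$ is large enough. For dependent errors, convergence is studied in [10, 13], among many other works.

Recall that $X_n$ converges *almost completely* (a.co.) to $\theta$ if $\sum_nP[|X_n-\theta|>\varepsilon]<\infty$ for all $\varepsilon>0$. One writes $X_n-\theta=O(\varepsilon_n)$ a.co. if $\sum_nP[|X_n-\theta|>K\varepsilon_n]<\infty$ for some $K$.

Dahmani and Ait Saidi [8] considered a real function with $0<m\le R(x)/(x-\theta)\le M$. Their errors are additive, with tails at most $t^{-p}$ and strong mixing coefficients $O(k^{-b})$. Put $r=p(b+1)/(b+p)$. Under conditions which include $4/r<am\le aM<1/2$, their theorem states that

$$X_n-\theta=O\Big(\sqrt{n^{-am}\log n}\Big)\quad a.co. \tag{3}$$

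A related statement for Mann's iteration appears in [2].

Recent deviation bounds concern other kinds of errors. Lou, Zhu and Wu [14] proved a Nagaev inequality for averaged stochastic gradient descent in a linear model with independent data. Chen, Maguluri and Zubeldia [6] treated martingale errors. Agrawal, Maguluri and Zubeldia [1] added a finite Markov chain, and showed that the tail depends on whether the random operator is contractive, nonexpansive or expansive. We shall meet the same three cases. Uniformly ergodic chains are considered in [18], and moment bounds for heavy-tailed or long-range dependent errors in [5]. To our knowledge, the best almost complete rate under polynomial strong mixing has not been determined, even for a linear real function.

This work determines it, as a worst case over the class of models, for every $a>0$. For additive errors, $n^{-\beta}$ with $\beta>0$ is an almost complete rate throughout the class if and only if

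$$\beta<\min\Big\{\frac12,\ 1-\frac2r,\ am\Big(1-\frac1b\Big)-\frac1p\Big\}.$$

Under the conditions of [8], this bound exceeds $3am/4$, whereas the exponent in (3) is $am/2$. We also settle the logarithmic factors, and we treat the general observation model (2) in $\mathbb R^d$, with errors that are Lipschitz in the state.

## 2 Algorithm and asymptotic study

Let $(\xi_n)_{n\ge1}$ be random variables on $(\Omega,\mathcal F,P)$ with values in a measurable space. They need not be stationary. Let $\widetilde R$ be a measurable function with values in $\mathbb R^d$ such that $E\widetilde R(x,\xi_n)=R(x)$ for all $x\in\mathbb R^d$ and all $n$. The algorithm is

$$X_{n+1}=X_n-\frac an\,\widetilde R(X_n,\xi_n),\qquad n\ge1. \tag{4}$$

We write $e_n=\widetilde R(\theta,\xi_n)$ for the error at the root, and

$$\alpha(k)=\sup\big\{|P[A\cap B]-P[A]P[B]|:\ n\ge1,\ A\in\sigma(\xi_i,i\le n),\ B\in\sigma(\xi_i,i\ge n+k)\big\}.$$

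Fix $a>0$, $m>0$, $p>1$, $b>0$ and a real number $m_0\le m$. By a *model* we mean data, in any dimension $d$, that satisfy the following assumptions for some finite constants $H,M,L,D$.

**H1:** $|X_1-\theta|\le H$.

**H2:** For all $x$, $\ \langle R(x),x-\theta\rangle\ge m|x-\theta|^2$ and $|R(x)|\le M|x-\theta|$.

**H3:** For all $z$, the map $x\mapsto\widetilde R(x,z)-R(x)$ is $L$-Lipschitz, and for all $x$,
$$\langle\widetilde R(x,z)-\widetilde R(\theta,z),\,x-\theta\rangle\ge m_0|x-\theta|^2 .$$

**H4:** $P[|e_n|>t]\le Dt^{-p}$ for all $t>0$ and all $n$.

**H5:** $\alpha(k)\le Dk^{-b}$ for all $k\ge1$.

No continuity of $R$ is assumed away from $\theta$. Given (H2) and the Lipschitz condition, the inequality in (H3) always holds with $m_0=m-L$. The errors are *additive* if $L=0$, and we then take $m_0=m$. This case, with $d=1$, is the setting of [8].

Put $\mu=am$, $\lambda=-am_0$, $\lambda_+=\max(\lambda,0)$, and

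$$r=\frac{p(b+1)}{b+p},\qquad \frac1s=\frac1p+\frac{\mu+\lambda_+}{b}.$$

Then $1<r<b+1$. Moreover, $r>2$ is equivalent to $2/p+1/b<1$. Finally, let

$$\ell_n=\begin{cases}\log n&\text{if }\mu=1-1/r,\\ 1&\text{otherwise,}\end{cases}\qquad\quad h(t)=\begin{cases}t^{-1}\log(e+t)&\text{if }m_0=0,\\ t^{-1}&\text{otherwise.}\end{cases}$$

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and on the constants above. We write $u\asymp v$ for $cv\le u\le Cv$.

**Theorem 1.** *Let $(\varepsilon_n)$ be a positive nonincreasing sequence tending to $0$. Then $X_n-\theta=O(\varepsilon_n)$ a.co. in every model if and only if*

$$\liminf_{n}\ \varepsilon_n\sqrt{\frac n{\log n}}>0,\qquad \sum_n\frac{\ell_n}{n^{r-1}\varepsilon_n^{\,r}}<\infty,\qquad \sum_n h(n^\mu\varepsilon_n)^s<\infty. \tag{5}$$

**Corollary.** *(a) $X_n\to\theta$ a.co. in every model if and only if*

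$$\frac2p+\frac1b<1\qquad\text{and}\qquad (b-1)\mu-\lambda_+>\frac bp .$$

*(b) For $\beta>0$, $X_n-\theta=O(n^{-\beta})$ a.co. in every model if and only if $\beta<\min\{1/2,\ 1-2/r,\ \mu-1/s\}$.*

*(c) $X_n-\theta=O(\sqrt{\log n/n})$ a.co. in every model with additive errors if and only if*

$$\frac4p+\frac3b\le1\qquad\text{and}\qquad am\Big(1-\frac1b\Big)\ge\frac12+\frac1p,$$

*with at least one of the two inequalities strict.*

In particular, if $m_0\le-(b-1)m$, no choice of $a$ gives almost complete convergence throughout the class.

To compare with (3), note that condition (11) of [8] says exactly that $\mu>4/r$. Since $\mu<1/2$ there, we have $r>8$ and $1/s<1/p+(1-1/r)/b=1/r$. The bound in (b) is therefore $\mu-1/s>\mu-1/r>3\mu/4$. The argument of [8] transfers the mixing coefficients to weighted errors whose weights may depend on all earlier iterates. We do not use this step, nor any result of [8].

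These statements follow from a two-sided deviation inequality.

**Theorem 2.** *(i) Assume (H1)–(H5) and $r>2$. For all $n\ge2$ and $x>0$, subject to $x\ge Cn^{-1/2}\log n$ in the single case $\mu=1/2$,*

$$P[|X_n-\theta|>x]\le C\Big(e^{-cnx^2}+\frac{\ell_n}{n^{r-1}x^r}+h(n^\mu x)^s\Big). \tag{6}$$

*(ii) For all values of $a,m,m_0,p,b$, there are three models, with $d=1$, $R(x)=mx$ and $(\xi_n)$ stationary, with the following property. For $n$ large and all $0<x\le1$, the probability $P[|X_n-\theta|>x]$ is at least, respectively,*

$$c\,e^{-Cnx^2},\qquad c\min\Big\{1,\frac{\ell_n}{n^{r-1}x^r}\Big\},\qquad c\min\{1,h(n^\mu x)^s\}.$$

*The errors are additive in the first two models, and also in the third if $m_0=m$.*

In these models, the three terms come from Gaussian fluctuations, from a long run of large errors after the start, and from such a run at the very start.

For the proofs we take $\theta=0$ and set

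$$F_k(x)=\widetilde R(x,\xi_k)-R(x)-e_k,\qquad T_n=\max_{k\le n}k^\mu|X_k|.$$

Both $e_k$ and $F_k(x)$ are centered, and $F_k$ is $L$-Lipschitz with $F_k(0)=0$. For an interval $I$ of integers, let $Z(I)$ be the maximum of $|\sum_{i\in I'}e_i|$ over the subintervals $I'$ of $I$. In the four lemmas below we assume $r>2$, so that $p>2$ and $b>1$.

We use Rio's inequality [16, Theorem 6.2 and (6.19a)]. Let $Y_i$ be centered real variables satisfying the bounds (H4) and (H5), and let $s_N^2=\sum_{i,j\le N}|\mathrm{cov}(Y_i,Y_j)|$. Then, for all $y>0$ and $q\ge1$,

$$P\Big[\max_{k\le N}\Big|\sum_{i\le k}Y_i\Big|\ge4y\Big]\le4\Big(1+\frac{y^2}{qs_N^2}\Big)^{-q/2}+Cq^{r-1}Ny^{-r},$$

where $C$ does not depend on $q$. By [16, (1.12c)], $|\mathrm{cov}(Y_i,Y_j)|\le C\alpha(|i-j|)^{1-2/p}$ for $i\ne j$. Since $b(1-2/p)>1$, this gives $s_N^2\le CN$. Working coordinate by coordinate, we obtain for $|I|\le N$

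$$P[Z(I)>y]\le C\Big(1+\frac{cy^2}{qN}\Big)^{-q/2}+Cq^{r-1}Ny^{-r}. \tag{7}$$

The usual choice $q\asymp\log N$ loses a power of $\log N$. The first lemma removes this loss with the stopping argument of Hoffmann-Jørgensen [12]. A bound of the same form for bounded functions of slowly mixing Markov chains is proved in [9].

**Lemma 1.** *If $|I|=N$, then $P[Z(I)>y]\le Ce^{-cy^2/N}+CNy^{-r}$ for all $y>0$.*

*Proof.* Let $\eta>0$. If $y\ge N^{1/2+\eta}$, then $y^2/N\ge y^{4\eta/(1+2\eta)}$. Taking $q$ large and fixed in (7), we get

$$P[Z(I)>y]\le C_\eta Ny^{-r}\qquad(|I|\le N,\ y\ge N^{1/2+\eta}). \tag{8}$$

Since $b>r/2-1$, we can fix $\eta\in(0,1/2)$ with $\eta-b(1-\eta)\le1-r(1/2+\eta)$. The lemma is trivial when $y^2/N$ is bounded. It therefore suffices to bound $P[Z(I)>4y]$ for $N$ large and $\sqrt N\le y\le N^{1/2+\eta}$.

Apply (7) with $q=\min(y^2/N,A\log N)$, where $A$ is a large constant. This gives

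$$f:=P[Z(I)>y]\le Ce^{-cy^2/N}+C(\log N)^{r-1}Ny^{-r}.$$

As $Ny^{-r}\le N^{1-r/2}$, it follows that $f^2\le Ce^{-cy^2/N}+CNy^{-r}$.

Cut $I$ into consecutive intervals $I_1,\dots,I_k$ of length $N'=\lceil N^{1-\eta}\rceil$, the last one possibly shorter. Then $k\le2N^\eta$. Let $A_j$ be the event that $j$ is the first index with $Z(I_1\cup\dots\cup I_j)>y$, so that $\sum_jP[A_j]=f$.

The function $Z$ is subadditive under concatenation. So if $Z(I)>4y$ and every $Z(I_j)\le y$, then for some $j$ both $A_j$ and $\{Z(I_{j+2}\cup\dots\cup I_k)>y\}$ occur. Hence

$$P[Z(I)>4y]\le\sum_jP[Z(I_j)>y]+f^2+k\,\alpha(N').$$

For $N$ large, $y\ge(N')^{(1+\eta)/2}$, so the first sum is at most $CNy^{-r}$ by (8). The last term is at most $CN^{\eta-b(1-\eta)}\le CNy^{-r}$. $\square$

The next lemma is deterministic. It rests on the classical summation by parts used, for example, in [13].

**Lemma 2.** *Suppose that $x_{k+1}=x_k-\frac aky_k-u_k$ for $N\le k<2N$, where $\langle y_k,x_k\rangle\ge m'|x_k|^2$ and $|y_k|\le M'|x_k|$. Put $S_k=\sum_{N\le i<k}u_i$. Then, with $C$ depending only on $a,m',M'$,*

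$$|x_k|\le e^{C/N}(N/k)^{am'}|x_N|+C\max_{N\le l\le2N}|S_l|\qquad(N\le k\le2N).$$

*Proof.* If $x_k\ne0$, write $y_k=c_kx_k+z_k$ with $z_k\perp x_k$, and put

$$A_k=c_k\,\mathrm{Id}+(z_kx_k^{\top}-x_kz_k^{\top})/|x_k|^2 .$$

If $x_k=0$, put $A_k=m'\,\mathrm{Id}$. In both cases $y_k=A_kx_k$, $\|A_k\|\le C$, and $\langle A_kv,v\rangle\ge m'|v|^2$ for all $v$. Therefore $\|\mathrm{Id}-\frac akA_k\|\le\exp(-am'/k+C/k^2)$. It remains to iterate the identity

$$x_{k+1}+S_{k+1}=\Big(\mathrm{Id}-\frac akA_k\Big)(x_k+S_k)+\frac akA_kS_k,$$

using $\sum_{N\le i<k}1/i=\log(k/N)+O(1/N)$. $\square$

For $u\ge1$, let $g(u)=u^{\lambda_+}$ if $\lambda\ne0$, and $g(u)=1+\log u$ if $\lambda=0$. For $t\ge1$, define $\kappa=\kappa(t)\ge1$ by

$$\kappa^{\mu+b/p}g(\kappa)=t.\qquad\text{Then}\quad\kappa^{-b}\asymp h(t)^s. \tag{9}$$

Before time $\kappa$ we shall use only the following crude bound. Crude bounds of this kind also play a role in [1, 6].

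**Lemma 3.** *For all $N\ge1$ and $t>0$, $\ P[T_N>t]\le C\big(N^\mu g(N)/t\big)^p$.*

*Proof.* By (H2) and (H3), $|X_{k+1}|\le\exp(\lambda/k+C/k^2)|X_k|+a|e_k|/k$. Since $\mu+\lambda\ge0$, we get

$$T_N\le Y:=CN^{\mu+\lambda}\Big(1+\sum_{i<N}i^{-1-\lambda}|e_i|\Big).$$

By (H4), $E(|e_i|1_A)\le CP[A]^{1-1/p}$ for every event $A$. For $A=\{Y>t\}$ this yields $tP[A]\le CN^\mu g(N)P[A]^{1-1/p}$, which proves the lemma. $\square$

After time $\kappa$ we use the contraction of the mean function $R$. Put

$$B_j=\{2^j,\dots,2^{j+1}-1\},\qquad W_j=2^{j(\mu-1)}\big(1+Z(B_j)\big).$$

**Lemma 4.** *Let $j\ge0$, let $K$ be an integer with $1\le K\le(j+1)^2$, and let $q=\lceil2b\rceil$. Outside an event of probability at most $CK^{q+b}2^{-jb}$,*

$$T_{2^{j+1}}\le(1+C/K)\,T_{2^j}+CW_j .$$

*Proof.* We may assume that $j$ is large. Put $N=2^j$, $U=(1+Z(B_j))/N$ and $X^*=\max_{N\le k\le2N}|X_k|$. Summation by parts gives $|\sum_{i\in I}e_i/i|\le U$ for every subinterval $I$ of $B_j$. Lemma 2, with $y_k=R(X_k)+F_k(X_k)$ and $m'=m_0$, then gives

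$$X^*\le C(|X_N|+U). \tag{10}$$

Let $A=1+\lambda_++b/p$. By Lemma 3, $P[X^*>N^A]\le CN^{-b}$.

Cut $B_j$ into $K$ consecutive *pieces*, with lengths between $N/(2K)$ and $2N/K$. For a piece $I$, put $S_I(x)=\sum_{i\in I}F_i(x)/i$. This map is $(2L/K)$-Lipschitz and vanishes at $0$. Since $|F_i(x)|\le L|x|$ and $\sum_k\alpha(k)<\infty$, the covariance inequality for bounded variables gives $E|S_I(x)|^2\le C|x|^2/N$.

By covering each dyadic shell, choose a set $\mathcal N$ of at most $CjK^d$ points such that every $x$ with $1/N\le|x|\le N^A$ lies within $|x|/K$ of $\mathcal N$. Call a piece $I$ *bad* if $|S_I(y)|>|y|/K^2$ for some $y\in\mathcal N$. By Chebyshev's inequality, a given piece is bad with probability at most $CjK^{d+4}/N\le N^{-1/2}$. For any piece that is not bad,

$$|S_I(x)|\le\frac{C|x|}{K^2}+\frac C{NK}\qquad(|x|\le N^A). \tag{11}$$

If at least $2q$ pieces are bad, then $q$ of them are pairwise nonadjacent. By the definition of $\alpha$, this has probability at most

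$$K^q\big(N^{-q/2}+q\,\alpha(\lceil N/(2K)\rceil)\big)\le CK^{q+b}N^{-b}.$$

From now on, suppose that $X^*\le N^A$ and that fewer than $2q$ pieces are bad.

Let $i'$ be the first point of the piece containing $i$. By (4), $|X_i-X_{i'}|\le C(X^*/K+U)$. Hence replacing $F_i(X_i)$ by $F_i(X_{i'})$ changes any sum $\sum_{N\le i<l}F_i(X_i)/i$, $l\le 2N$, by at most $C(X^*/K+U)$.

In the new sum, the complete pieces that are not bad contribute at most $C(X^*/K+1/N)$, by (11). The bad pieces and the last incomplete piece contribute at most $2LX^*/K$ each. With (10), we obtain

$$\max_{N\le l\le2N}\Big|\sum_{N\le i<l}\frac{e_i+F_i(X_i)}i\Big|\le C\Big(\frac{|X_N|}K+U\Big).$$

Lemma 2, with $y_k=R(X_k)$ and $m'=m$, now gives $k^\mu|X_k|\le(1+C/K)N^\mu|X_N|+CN^\mu U$ for $N\le k\le2N$. Since $N^\mu U=W_j$, the lemma follows. $\square$

**Proof of Theorem 2 (i).** Put $t=n^\mu x$. We may assume $t\ge1$, and it suffices to bound $P[T_n>t]$. Let

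$$\kappa=\kappa(t),\qquad j_0=\lceil\log_2\kappa\rceil,\qquad J=\lfloor\log_2n\rfloor,\qquad K_j=(j-j_0+1)^2 .$$

*Step 1: reduction to a sum over blocks.* Apply Lemma 4 with $K=K_j$ for $j_0\le j\le J$. The exceptional probabilities add up to at most $C\kappa^{-b}$, and $\sum_j1/K_j<2$. Outside these events,

$$T_n\le C_0\Big(T_{2^{j_0}}+\sum_{j=j_0}^JW_j\Big).$$

This also holds, with an empty sum, if $j_0>J$. Put $u=t/(2C_0)$. By Lemma 3 and (9), $P[T_{2^{j_0}}>u]\le C\kappa^{-b}$. Hence

$$P[T_n>t]\le C\kappa^{-b}+P\Big[\sum_{j=j_0}^JW_j>u\Big]. \tag{12}$$

*Step 2: decoupling.* We discretize, in the manner of Bradley [4]. Let $V_j$ be $\min(W_j,u)$ rounded down to a multiple of $u/(4K_j)$. It takes at most $4K_j+1$ values. If $\sum W_j>u$, then $\sum V_j>u/2$. In that case the sum of the $V_j$ over even $j$, or over odd $j$, exceeds $u/4$.

Let $Y=(V_{j-2},V_{j-4},\dots)$, with indices at least $j_0$. For each value $v$ of $V_j$,

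$$\sum_y\big|P[Y=y,V_j=v]-P[Y=y]P[V_j=v]\big|\le2\alpha(2^{j-1}).$$

Let $V_j^*$ be independent variables with the same laws as the $V_j$. By induction, within each parity class the joint laws of $(V_j)$ and $(V_j^*)$ differ in total variation by at most $\sum_{j\ge j_0+2}(4K_j+1)\alpha(2^{j-1})\le C\kappa^{-b}$. Thus

$$P\Big[\sum W_j>u\Big]\le C\kappa^{-b}+2P\Big[\sum V_j^*>u/4\Big]. \tag{13}$$

*Step 3: the independent sum.* Put $\sigma_j=2^{j(\mu-1/2)}$ and $\nu_j=2^{j(\mu-1+1/r)}\le\sigma_j$. Since $V_j\le W_j$, Lemma 1 gives

$$P[V_j>y]\le Ce^{-cy^2/\sigma_j^2}+C(\nu_j/y)^r .$$

By the quantile transformation, we may therefore assume that

$$V_j^*\le C(\sigma_jG_j+\nu_jQ_j),\qquad G_j=(1-\log\omega_j)^{1/2},\quad Q_j=\omega_j^{-1/r},$$

where the $\omega_j$ are independent and uniform on $(0,1)$. The mean of the sum of these bounds is at most $C\sum\sigma_j$. It is thus at most $u/8$ provided that

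$$t\ge C_1\sum_{j=0}^J\sigma_j \tag{14}$$

for a large constant $C_1$. Put $\Sigma=\sum_{j=0}^J\sigma_j^2$. The $G_j$ are sub-Gaussian, so

$$P\Big[\sum\sigma_j(G_j-EG_j)>ct\Big]\le e^{-c't^2/\Sigma}.$$

For the $Q_j$ we use the Fuk–Nagaev inequality [15, Corollary 1.8]: for independent centered variables $\zeta_j$, $w\ge2$ and $y>0$,

$$P\Big[\sum\zeta_j\ge y\Big]\le C_wy^{-w}\sum E|\zeta_j|^w+\exp\Big(-c_wy^2\Big/\sum E\zeta_j^2\Big).$$

We apply it with $w=r+1$ to the centered versions of $Y_j=\min(\nu_jQ_j,t)$. Here

$$EY_j^2\le C\nu_j^2,\qquad EY_j^{r+1}\le C\nu_j^rt,\qquad P[Y_j\ne\nu_jQ_j]\le(\nu_j/t)^r .$$

Combining these bounds with (12) and (13), we obtain, under (14),

$$P[T_n>t]\le C\kappa^{-b}+Ce^{-ct^2/\Sigma}+Ct^{-r}\sum_{j=j_0}^J\nu_j^r . \tag{15}$$

*Step 4: the three terms.* The first term of (15) is at most $Ch(t)^s$, by (9).

If $\mu\ge1-1/r$, the last term is at most $C\ell_nn^{1-r}x^{-r}$. If $\mu<1-1/r$, we use $t\ge\kappa^{\mu+b/p}$ and $r(1+b/p)=b+1$. They show that the last term is at most $Ct^{-r}\kappa^{(\mu-1)r+1}\le C\kappa^{-b}$.

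It remains to treat the exponential term and condition (14).

- If $\mu>1/2$, then $t^2/\Sigma\asymp nx^2$. Condition (14) can fail only when $nx^2\le C$, and then (6) is trivial.
- If $\mu<1/2$, then $\Sigma\le C$ and $e^{-ct^2}\le Ch(t)^s$. Condition (14) can fail only when $t\le C$, and then (6) is trivial.
- If $\mu=1/2$, then (14) follows from the restriction on $x$. It gives $t\ge C_1\Sigma$, so $e^{-ct^2/\Sigma}\le e^{-c't}\le Ch(t)^s$.

This proves (6). $\square$

**Proof of Theorem 2 (ii).** In all three models $X_1=0$.

*First model.* Take $\widetilde R(x,\xi_n)=mx+\xi_n$, with independent standard normal $\xi_n$. Then $X_n$ is centered and normal. For $n$ large, the errors with indices in $[n/2,n)$ contribute at least $c/n$ to its variance. This gives the first bound.

*A stationary sequence of runs.* Long runs of large values are a known way to prove sharpness under mixing; see [9, 11]. We use the following version.

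Let $\tau_i,\delta_i,\gamma_i$ $(i\in\mathbb Z)$ be independent. The $\delta_i$ and $\gamma_i$ are symmetric signs, and $P[\tau_i>u]=u^{-b-1}$ for $u\ge1$. Say that *run $i$*, of length $\tau_i$, covers the integers $k$ with $i\le k<i+\tau_i$. Almost surely, each $k$ is covered by at least one run and by finitely many. Let $\iota(k)$ be the longest of them. Define the stationary sequence $\xi_k=(\tau_{\iota(k)},\delta_{\iota(k)},\gamma_{\iota(k)})$ and

$$\widetilde R(x,\xi_k)=(m+L\gamma_{\iota(k)})\,x+\delta_{\iota(k)}\tau_{\iota(k)}^{b/p},\qquad 0\le L\le m-m_0 .$$

For $u\ge1$ and an interval $I$ of at most $u$ integers,

$$P[\text{a run longer than }u\text{ meets }I]\le u^{-b}+\sum_{l\ge1}\max(u,l)^{-b-1}\le Cu^{-b}. \tag{16}$$

This gives (H4). By symmetry of the signs, $R(x)=mx$, and (H1)–(H3) are clear.

The variables $\xi_l$, $l\le n$, depend only on the runs $i\le n$. The variables $\xi_l$, $l\ge n+k$, coincide with those built from the runs $i>n$ alone, except on an event of probability at most $\sum_{l\ge k}l^{-b-1}$. This gives (H5).

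Solving (4), we find $X_n=-\sum_i\delta_iY_i$, where

$$Y_i=\tau_i^{b/p}\sum_{1\le k<n,\ \iota(k)=i}w_k,\qquad w_k=\frac ak\prod_{k<l<n}\Big(1-\frac{a(m+L\gamma_{\iota(l)})}l\Big).$$

We have $w_k>0$ for $k\ge k_0:=\lceil2a(m+L)\rceil$. The family $(Y_i)$ is independent of $(\delta_i)$. If $|Y_i|>x$, at least one of the two values of $\delta_i$ makes $|X_n|>x$. Therefore

$$P[|X_n|>x]\ge\tfrac12P\big[\max_i|Y_i|>x\big]. \tag{17}$$

Below, $A$ is a large constant, and $n$ is taken large after $A$ has been fixed.

*Second model.* Take $L=0$. Then $w_k\ge cn^{-\mu}k^{\mu-1}$ for $k_0\le k<n$. By monotonicity in $x$, we may assume $\ell_nn^{1-r}x^{-r}\le1$.

Fix $\omega$ with $p/(b+p)<\omega<1$. Let $\mathcal I$ be the set of integers in $[n^\omega,n/3]$ if $\mu=1-1/r$, and in $[n/4,n/3]$ otherwise. Put $t=n^\mu x$ and

$$u_i=\big\lceil A\,(t\,i^{1-\mu})^{p/(b+p)}\big\rceil\qquad(i\in\mathcal I).$$

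In both cases $1\le t\,i^{1-\mu}\le Cn$, so $A\le u_i\le i$. Moreover, with constants independent of $A$,

$$\sum_{i\in\mathcal I}P[\tau_i>u_i]\asymp A^{-b-1}t^{-r}\sum_{i\in\mathcal I}i^{(\mu-1)r}\asymp A^{-b-1}\ell_nn^{1-r}x^{-r}. \tag{18}$$

For $A$ large, this sum is at most $1/4$.

Let $E_i$ be the event that $\tau_i>u_i$, that $\tau_l\le u_l$ for all other $l\in\mathcal I$, and that no other run longer than $u_i$ meets $[i,i+u_i)$. These events are disjoint. By independence, (16) and (18), $P[E_i]\ge\frac12P[\tau_i>u_i]$ for $A$ large. On $E_i$,

$$Y_i\ge c\,u_i^{1+b/p}n^{-\mu}i^{\mu-1}\ge cA^{1+b/p}x>x .$$

The second bound now follows from (17) and (18).

*Third model.* Take $L=m-m_0$. Put $t=\max(1,n^\mu x)$ and $k=\lceil A\kappa(t)\rceil$. Since $\kappa(t)\le n^{\mu/(\mu+b/p)}$, we have $k_0\le k<n$.

For $-k<i\le0$, let $E_i$ be the event that $\tau_i>2k$, that $\gamma_i=-1$, and that no other run longer than $2k$ meets $[1,k]$. These $k$ events are disjoint. By (16), each has probability at least $\frac14(2k)^{-b-1}$.

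On $E_i$ we have $\iota(l)=i$ for $1\le l\le k$, so the slope of $\widetilde R$ equals $m_0$ at these times. Consequently $Y_i\ge\tau_i^{b/p}y_k\Pi$, where

$$\Pi=\prod_{l=k}^{n-1}\Big(1-\frac{a(m+L\gamma_{\iota(l)})}l\Big),\qquad y_k=\begin{cases}m_0^{-1}\big(1-\prod_{l<k}(1-am_0/l)\big)&\text{if }m_0\ne0,\\ a\sum_{l<k}1/l&\text{if }m_0=0.\end{cases}$$

Whether $m_0$ is positive, zero or negative, $y_k\ge c\,g(k)$ for $k$ large. Also,

$$\log\Pi\ge-\mu\log\frac nk-aL\sum_{l=k}^{n-1}\frac{\gamma_{\iota(l)}}l-C .$$

Given all the lengths and $\gamma_i=-1$, the last sum is a nonpositive number plus a symmetric variable. It is therefore nonpositive with conditional probability at least $1/2$. Hence, with probability at least $ck^{-b}$,

$$\max_iY_i\ge c\,k^{\mu+b/p}g(k)\,n^{-\mu}\ge cA^{\mu+b/p}x>x .$$

The third bound follows from (17) and (9). $\square$

**Proof of Theorem 1.** Assume (5). The second condition forces $r>2$. The third condition and monotonicity give $n\big((2n)^\mu\varepsilon_n\big)^{-s}\le C$, that is, $\varepsilon_n\ge cn^{1/s-\mu}$. So when $\mu=1/2$, the restriction in Theorem 2 (i) holds at $x=K\varepsilon_n$ for large $n$. For $K$ large, the three terms of (6) at $x=K\varepsilon_n$ are summable, by (5) and because $h$ is decreasing.

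Conversely, suppose the rate holds in the three models of Theorem 2 (ii), with a common constant $K\ge1$. For $n$ large, $K\varepsilon_n\le1$. Since $h(Kt)\ge h(t)/K$, the second and third models give the two series conditions in (5). The first model gives $\sum_ne^{-C'n\varepsilon_n^2}<\infty$ for some $C'$. Hence, for $n$ large,

$$ne^{-2C'n\varepsilon_n^2}\le\sum_{k=n}^{2n}e^{-C'k\varepsilon_k^2}\le1 ,$$

which gives the first condition in (5). $\square$

**Proof of the Corollary.** For (a), apply Theorem 2 with $x$ fixed. The series $\sum\ell_nn^{1-r}$ converges exactly when $r>2$. The series $\sum h(n^\mu x)^s$ converges exactly when $\mu s>1$. These are the two stated conditions. Part (b) is Theorem 1 with $\varepsilon_n=n^{-\beta}$.

For (c), take $m_0=m$, so that the three models of Theorem 2 (ii) are additive. Take $\varepsilon_n=\sqrt{\log n/n}$ in (5). The two inequalities in (c) read $r\ge4$ and $s(\mu-1/2)\ge1$. The first series converges if and only if $r>4$, or $r=4$ and $\mu\ne3/4$. The second converges if and only if $s(\mu-1/2)>1$, or $s(\mu-1/2)=1$ and $s>2$.

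If $r\ge4$ and $s(\mu-1/2)=1$, then $\mu=(1/2+1/p)/(1-1/b)\le3/4$, so $s\ge4$. If $r=4$, the equalities $\mu=3/4$ and $s(\mu-1/2)=1$ are equivalent. This proves (c). $\square$

**Application.** Regression with dependent data.

Consider first the example of [8], where the errors are additive and form a stationary Gaussian autoregression $\xi_i=\phi\xi_{i-1}+v_i$ with $|\phi|<1$. Then (H4) and (H5) hold for all $p$ and $b$. Under (H1) and (H2), the Corollary gives the almost complete rate $\sqrt{\log n/n}$ when $am>1/2$. When $am\le1/2$, it gives $n^{-\beta}$ for every $0<\beta<am$.

Consider next the linear model $Y_n=\langle\theta,U_n\rangle+\eta_n$, where $\xi_n=(U_n,Y_n)$ is stationary and satisfies (H5). Suppose that $U_n$ is bounded, that $E(U_nU_n^\top)\succeq m\,\mathrm{Id}$, that $E(\eta_nU_n)=0$, and that $P[|\eta_n|>t]\le Dt^{-p}$. The recursion

$$X_{n+1}=X_n-\frac an\,U_n\big(\langle U_n,X_n\rangle-Y_n\big),$$

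started at a fixed point, has state-dependent errors and satisfies (H1)–(H5) with $m_0=0$. By Theorem 1, $X_n-\theta=O(\sqrt{\log n/n})$ a.co. as soon as $4/p+3/b<1$ and $am(1-1/b)>1/2+1/p$.

## References

[1] S. Agrawal, S.T. Maguluri, M. Zubeldia, Concentration of general stochastic approximation under heavy-tailed Markovian noise, arXiv:2605.20999 (2026).

[2] H. Arroudj, I. Arab, A. Dahmani, Strongly mixed random errors in Mann's iteration algorithm for a contractive real function, arXiv:1701.08737 (2017).

[3] J.R. Blum, Approximation methods which converge with probability one, Ann. Math. Stat., 25 (1954), 382–386.

[4] R.C. Bradley, Approximation theorems for strongly mixing random variables, Michigan Math. J., 30 (1983), 69–81.

[5] S. Chandak, A. Yadav, A. Ozgur, N. Bambos, Heavy-tailed and long-range dependent noise in stochastic approximation: a finite-time analysis, arXiv:2603.19648 (2026).

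[6] Z. Chen, S.T. Maguluri, M. Zubeldia, Concentration of contractive stochastic approximation: additive and multiplicative noise, Ann. Appl. Probab., 35 (2025).

[7] K.L. Chung, On a stochastic approximation method, Ann. Math. Stat., 25 (1954), 463–483.

[8] A. Dahmani, A. Ait Saidi, Consistency of Robbins Monro's algorithm within a mixing framework, Bull. Soc. Roy. Sci. Liège, 79 (2010), 131–140.

[9] J. Dedecker, S. Gouëzel, F. Merlevède, Large and moderate deviations for bounded functions of slowly mixing Markov chains, arXiv:1607.06224 (2016).

[10] P. Doukhan, O. Brandière, Dependent noise for stochastic algorithms, C. R. Acad. Sci. Paris, Ser. I, 337 (2003), 473–476.

[11] P. Doukhan, P. Massart, E. Rio, The functional central limit theorem for strongly mixing processes, Ann. Inst. H. Poincaré Probab. Statist., 30 (1994), 63–82.

[12] J. Hoffmann-Jørgensen, Sums of independent Banach space valued random variables, Studia Math., 52 (1974), 159–186.

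[13] H.J. Kushner, D.S. Clark, Stochastic approximation methods for constrained and unconstrained systems, Springer, 1978.

[14] Z. Lou, W. Zhu, W.B. Wu, Beyond sub-Gaussian noises: sharp concentration analysis for stochastic gradient descent, J. Mach. Learn. Res., 23(46) (2022), 1–22.

[15] S.V. Nagaev, Large deviations of sums of independent random variables, Ann. Probab., 7 (1979), 745–789.

[16] E. Rio, Théorie asymptotique des processus aléatoires faiblement dépendants, Mathématiques & Applications, 31, Springer, 2000.

[17] H. Robbins, S. Monro, A stochastic approximation method, Ann. Math. Stat., 22 (1951), 400–407.

[18] D. Sarkar, A. Chakrabartty, V. Aggarwal, High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence, arXiv:2606.26316 (2026).
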